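\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Q}{\widehat{Q}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}

\title{A Short Regret Analysis of Q-learning with Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling is hard to analyze in Q-learning because sampled values feed back into later estimates. Agrawal, Agrawal and Azati introduced the algorithm PSQL and gave it a regret bound of $O(H^2\sqrt{SAT}\log(JSAT/\delta))$ in tabular episodic MDPs. Here $S$ and $A$ count states and actions, $H$ is the horizon, $T$ is the number of steps, $J$ is the number of samples in a target, and $\delta$ is the failure probability. We give a short, self-contained proof of this bound for the same algorithm, with the same parameters and logarithmic factor. On a single good event, two telescoping sums account for all of the bootstrapping. The cost of acting on a sample reduces to one inequality about Gaussians at a single state.
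\end{abstract}

\section{Introduction}

In online Reinforcement Learning (RL), an agent must collect reward in a Markov Decision Process (MDP) while it is still learning how that process behaves. Q-learning \citep{watkins} does this without estimating a model. It keeps an estimate $\Q_h(s,a)$ of each optimal action value. On the $n$th visit to $(h,s,a)$ it moves the estimate towards a \emph{target} $z$, which is the observed reward plus an estimated value of the next state:
\[
\Q_h(s,a)\leftarrow(1-\alpha_n)\Q_h(s,a)+\alpha_n z .
\]

The PSQL algorithm of \citet{psql} treats $\Q_h(s,a)$ as the mean of a Gaussian posterior. It chooses an action by drawing one sample per action. It forms a target by drawing $J$ samples for a distinguished action $\ah$ and keeping the largest. This makes the target optimistic, but $\ah$ need not be the action that is played. Its uncertainty can therefore enter the estimates many times while its visit count stays fixed.

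The original analysis splits the regret at the sampled value of the played action. It then bounds an optimism error and an estimation error, using an argument that boosts constant probability to high probability. We show that neither the split nor the boosting is needed. The contributions are as follows.
\begin{itemize}
\item We bound the suboptimality of the played actions by one deterministic recursion for the error of the targets. The update rule itself telescopes, so it is never expanded into products of learning rates. (See Lemmas~\ref{lem:bias} and~\ref{lem:gaps}.)
\item We compare the uncertainty of $\ah$ with that of the played action directly, by conditioning on the samples of the other actions. (See Lemma~\ref{lem:mismatch}.)
\item We deduce the full regret bound. The only results quoted are Hoeffding's lemma and two textbook bounds for Gaussians. (See Theorem~\ref{thm:main} and Appendix~\ref{apx:prelim}.)
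\end{itemize}

\section{Setting and main result}

The MDP has $S$ states, $A$ actions and horizon $H$. There are $K$ episodes, and $T=KH$. The initial state $s_{k,1}$ of episode $k$ may depend arbitrarily on earlier episodes. At step $h$ the agent plays $a_{k,h}$ in state $s_{k,h}$. Given the past, the reward $r_{k,h}\in[0,1]$ has mean $R_h(s_{k,h},a_{k,h})$, and the next state has law $P_h(s_{k,h},a_{k,h},\cdot)$. The optimal values satisfy $V^*_{H+1}=0$ and
\[
Q^*_h(s,a)=R_h(s,a)+\sum_{s'}P_h(s,a,s')V^*_{h+1}(s'),\qquad V^*_h(s)=\max_aQ^*_h(s,a).
\]
If $\pi_k$ is the policy of episode $k$ and $V_1^{\pi_k}$ is its expected total reward, the regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V^*_1(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).
\]
One may read $\pi_k$ as a randomized policy, or as the deterministic policy obtained by drawing the episode's samples for all states in advance. The proof covers both readings.

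\begin{theorem}[Informal; \citealp{psql}]
With high probability, PSQL has regret $\tilde O(H^2\sqrt{SAT})$.
\end{theorem}

\subsection{Related works}

The closest work is \citet{psql}, to whom the algorithm and the theorem are due. So is the plan of proving that the target is optimistic and then comparing $\ah$ with the played action. We know of no other proof of their theorem. Table~\ref{tab:compare} compares the two arguments, using the numbering of their arXiv version.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.15\textwidth}|p{0.42\textwidth}|p{0.32\textwidth}|}
\hline
\textbf{Step} & \textbf{\citet{psql}} & \textbf{This paper}\\
\hline\hline
Optimism & Three probabilistic claims, by induction on $k$ and $h$ (Lemma C.1) & One deterministic claim, by induction on $h$\\
\hline
Learning rate & Expanded weights and their properties (Lemmas 4, E.5) & A telescoping identity\\
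\hline
Regret & Optimism error, and an estimation error involving three sequences (Lemmas 3, 5) & One recursion\\
\hline
Action mismatch & Partition of the actions, then boosting (Lemmas C.2, C.3, E.1, Proposition C.1) & One inequality between expectations\\
\hline
Sums over episodes & Azuma and Bernstein inequalities, with a variance estimate (Lemmas D.1, D.2) & One comparison lemma, used twice\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

For Q-learning with bonuses, \citet{jin} introduced the learning rate $\frac{H+1}{H+n}$ and showed that errors then grow by only a factor $1+1/H$ per step. Our Lemma~\ref{lem:bias} adapts their optimism induction and derives that factor by telescoping. Writing regret as an expected sum of suboptimality gaps is a case of the performance difference lemma \citep{kakade}. \citet{yang} used it for Q-learning.

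For Thompson sampling in linear bandits, \citet{agrawalgoyal} charged the uncertainty of an unplayed action to the expected uncertainty of the played one; see also \citet{abeille}. Lemma~\ref{lem:mismatch} is a quantitative form of that idea. Bounds of order $\tilde O(H^2\sqrt{SAT})$ are also known for Q-learning with random learning rates \citep{tiapkin,wang}. Those algorithms differ from PSQL, and we do not use their analyses.

\section{Algorithm details}

Algorithm~\ref{alg:psql} restates PSQL. With $\Phi$ the standard normal distribution function, its parameters are\footnote{As in the sampling steps and proofs of \citet{psql}, the quantity $64H^3\log(T/\delta)/(n+1)$ is the variance, and the value after the last step is zero. We round $J$ up to an integer.}
\begin{gather*}
\alpha_n=\frac{H+1}{H+n},\qquad \sigma(n)^2=\frac{64H^3\log(T/\delta)}{n+1},\\
p_1=\Phi(-1)-\frac{\delta}{H}-\delta,\qquad J=\left\lceil\frac{\log(SAT/\delta)}{\log(4/(4-p_1))}\right\rceil .
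\end{gather*}
The algorithm is defined only if $p_1>0$, which we assume throughout. In particular, both $\delta$ and $p_1$ are less than $\Phi(-1)<1/6$.

\begin{algorithm}[ht]
\caption{PSQL \citep{psql}}\label{alg:psql}
\begin{algorithmic}[1]
\STATE Set $\Q_h(s,a)=H$ and $N_h(s,a)=0$ for all $h\le H$, $s$, $a$. The \emph{posterior} of $(h,s,a)$ is $\mathcal N\big(\Q_h(s,a),\sigma(N_h(s,a))^2\big)$.
\FOR{each episode and each step $h=1,\dots,H$, with current state $s$}
\STATE For every $a'$, draw an independent sample from the posterior of $(h,s,a')$.
\STATE Play the action $a$ with the largest sample. Observe the reward $r$ and next state $s'$.
\IF{$h<H$}
\STATE Choose $\ah$ to maximize $\Q_{h+1}(s',\cdot)+\sigma(N_{h+1}(s',\cdot))$.
\STATE Let $\Vbar$ be the largest of $J$ independent samples from the posterior of $(h+1,s',\ah)$.
\ELSE
\STATE Let $\Vbar=0$.
\ENDIF
\STATE Increase $N_h(s,a)$ by one, and call its new value $n$.
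\STATE Set $\Q_h(s,a)\leftarrow(1-\alpha_n)\Q_h(s,a)+\alpha_n(r+\Vbar)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $(k,h)$. Let $\mu_a$ and $\sigma_a$ be the mean and standard deviation of the posterior of $(h,s_{k,h},a)$ at the start of episode $k$. They do not change before the end of step $h$. Hence the target of step $h-1$ and the action of step $h$ are computed from the same numbers:
\begin{equation}\label{eq:local}
\ah\in\argmax_a(\mu_a+\sigma_a),\qquad
\Vbar_{k,h}=\mu_{\ah}+\sigma_{\ah}\max_{j\le J}W_j,\qquad
a_{k,h}\in\argmax_a(\mu_a+\sigma_aZ_a).
\end{equation}
Here the $W_j$ and $Z_a$ are independent standard normals, independent of the history up to the observation of $s_{k,h}$. We suppress the indices $(k,h)$ on $\mu_a,\sigma_a,\ah,W_j,Z_a$. For $h=1$ the algorithm forms no target, and we draw the $W_j$ only for the analysis.

\section{Regret Analysis}

Put
\[
\chi=\log(JSAT/\delta),\qquad L=\sqrt{6\chi}>3,\qquad \kappa=\sqrt{\log(1/p_1)}>1 .
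\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\delta$ for which PSQL is defined, with probability at least $1-\delta$,
\[
\Reg(K)\le C\kappa\,H^2\sqrt{SAT}\,\chi .
\]
For $\delta\le1/20$ we have $p_1>1/20$ and so $\kappa<2$. Thus $\Reg(K)=O(H^2\sqrt{SAT}\,\chi)$ with an absolute constant.
\end{theorem}

This is Theorem~2 of \citet{psql}, with the dependence on the constant $p_1$ made explicit. Their $O(\cdot)$ absorbs a factor $1/(\Phi(-2)-A\delta)$, so their argument needs $\delta<0.023/A$. Our constant is absolute on all of that range.

\subsection{Challenges and techniques}

For each $(k,h)$, define the gap of the played action, the error of the target value, and the error of the played action's posterior mean:
\begin{gather*}
\Delta_{k,h}=V_h^*(s_{k,h})-Q_h^*(s_{k,h},a_{k,h}),\qquad
\beta_{k,h}=\Vbar_{k,h}-V^*_h(s_{k,h}),\\
\varepsilon_{k,h}=\mu_{a_{k,h}}-Q_h^*(s_{k,h},a_{k,h}).
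\end{gather*}
Set $\beta_{k,H+1}=0$, and let $\sigma_{k,h}=\sigma_{a_{k,h}}$ be the standard deviation of the played action. The proof rests on the identity
\begin{equation}\label{eq:identity}
\Delta_{k,h}+\beta_{k,h}=\varepsilon_{k,h}+\big(\Vbar_{k,h}-\mu_{a_{k,h}}\big).
\end{equation}

\noindent\textbf{Errors are passed from step to step.}
The term $\varepsilon_{k,h}$ inherits the target errors of step $h+1$. Those same errors appear on the left of \eqref{eq:identity} at step $h+1$. They therefore cancel in a weighted sum over $h$, and we never need an upper bound on them.

\medskip
\noindent\textbf{The target action need not be played.}
The last term of \eqref{eq:identity} involves $\sigma_{\ah}$, whereas counting visits controls only $\sum\sigma_{k,h}$. We isolate its contribution in the \emph{mismatch}
\begin{equation}\label{eq:m}
m_{k,h}=\sigma_{\ah}\min\Big\{\big(\max_jW_j-Z_{\ah}\big)_+,\;2L\Big\}.
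\end{equation}
If the other actions all have low samples, then $\ah$ has a fair chance of being played. If one of them has a high sample, then its own standard deviation must be large. Either way, the played action pays for the mismatch.

\medskip
\noindent\textbf{Only one logarithm is available.}
Since $\sigma(n)$ already contains $\sqrt{\log(T/\delta)}$, each step may cost only $O(\sqrt\chi)$ standard deviations. Lemma~\ref{lem:mismatch} achieves this. (Lemma~C.3 of \citet{psql} pays order $\log(JT/\delta)$ standard deviations. By our count, that leaves an extra factor $\sqrt{\log(T/\delta)}$ over the stated bound.)

\subsection{Proof of Theorem~\ref{thm:main}}

Always $\Reg(K)\le KH$, which proves the theorem if $SA>K$ or $\chi>\sqrt K$. We therefore assume
\begin{equation}\label{eq:wlog}
SA\le K,\qquad \chi\le\sqrt K .
\end{equation}

\noindent\textbf{(a) The estimation error is noise plus a nonnegative bias.}
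Fix $(h,s,a)$ and let $k_n$ be the episode of its $n$th visit. Put
\[
\xi_n=r_{k_n,h}+V^*_{h+1}(s_{k_n,h+1})-Q^*_h(s,a),
\]
with $\xi_n=0$ if there is no $n$th visit. The target at that visit equals $Q_h^*(s,a)+\xi_n+\beta_{k_n,h+1}$. The update is linear, so after $n$ visits $\Q_h(s,a)-Q_h^*(s,a)=x_n+b_n$, where
\begin{align}
x_0&=H-Q_h^*(s,a), & x_n&=(1-\alpha_n)x_{n-1}+\alpha_n\xi_n,\label{eq:x}\\
b_0&=0, & b_n&=(1-\alpha_n)b_{n-1}+\alpha_n\beta_{k_n,h+1}.\label{eq:b}
\end{align}
The noise $x_n$ involves no bootstrapped values. The next lemma is therefore a union bound, which we carry out in Appendix~\ref{apx:conc}.

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta/2$, the following event $\calE$ holds:
\begin{itemize}
\item[(E1)] at every $(k,h)$, all $|Z_a|$ and $|W_j|$ are at most $L$;
\item[(E2)] at every $(k,h)$, $\max_jW_j\ge1$;
\item[(E3)] for every $(h,s,a)$ and $0\le n\le K$, $|x_n|\le\sigma(n)$.
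\end{itemize}
\end{lemma}

\begin{lemma}[Optimism and estimation error]\label{lem:bias}
On $\calE$, every $\beta_{k,h}$ is nonnegative, and for every $h$,
\[
\sum_k\varepsilon_{k,h}\le\sum_k\sigma_{k,h}+\Big(1+\frac1H\Big)\sum_k\beta_{k,h+1}.
\]
\end{lemma}

\begin{proof}
Suppose that $\beta_{k,h+1}\ge0$ for all $k$, as is the case for $h=H$. Then all $b_n$ at step $h$ are nonnegative, and (E3) gives $\mu_a+\sigma_a\ge Q_h^*(s_{k,h},a)$ for every $k$ and $a$. By \eqref{eq:local} and (E2),
\[
\Vbar_{k,h}\ge\max_a(\mu_a+\sigma_a)\ge V_h^*(s_{k,h}).
\]
The first claim follows by backward induction on $h$.

Now fix $(h,s,a)$, and let $N$ be its total number of visits. Multiplying \eqref{eq:b} by $H+n$ gives
\[
Hb_n+\big[nb_n-(n-1)b_{n-1}\big]=(H+1)\beta_{k_n,h+1}.
\]
Over $n=1,\dots,N$, the brackets sum to $Nb_N\ge0$. Since $b_0=0\le b_N$, we get
\[
\sum_{n=1}^Nb_{n-1}\le\sum_{n=1}^Nb_n\le\Big(1+\frac1H\Big)\sum_{n=1}^N\beta_{k_n,h+1}.
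\]
By (E3), $\varepsilon_{k_n,h}=x_{n-1}+b_{n-1}\le\sigma_{k_n,h}+b_{n-1}$. Sum this over $n$ and $(s,a)$.
\end{proof}

\noindent\textbf{(b) The target errors cancel across steps.}

\begin{lemma}[Sum of gaps]\label{lem:gaps}
On $\calE$,
\[
\sum_{k,h}\Delta_{k,h}\le e\sum_{k,h}\big((L+1)\sigma_{k,h}+m_{k,h}\big).
\]
\end{lemma}

\begin{proof}
The played action has the largest sample, so by (E1),
\[
\Vbar_{k,h}\le\mu_{\ah}+\sigma_{\ah}Z_{\ah}+m_{k,h}\le\mu_{a_{k,h}}+L\sigma_{k,h}+m_{k,h}.
\]
Insert this in \eqref{eq:identity}, sum over $k$, and apply Lemma~\ref{lem:bias}. With $B_h=\sum_k\beta_{k,h}$, we obtain
\[
\sum_k\Delta_{k,h}+B_h-\Big(1+\frac1H\Big)B_{h+1}\le\sum_k\big((L+1)\sigma_{k,h}+m_{k,h}\big).
\]
Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The $B$ terms telescope to $B_1\ge0$. The claim follows because $\Delta_{k,h}$, $\sigma_{k,h}$ and $m_{k,h}$ are nonnegative.
\end{proof}

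\noindent\textbf{(c) The played action pays for the mismatch.}

\begin{lemma}[Action mismatch]\label{lem:mismatch}
Conditionally on the history up to the observation of $s_{k,h}$,
\[
\Ex[m_{k,h}]\le500\,\kappa L\,\Ex[\sigma_{k,h}].
\]
\end{lemma}

\begin{proof}
Under this conditioning, $\mu_a$, $\sigma_a$ and $\ah$ are fixed. Let $t=\sqrt{(\log L)/2}$, so that $t^2\ge1/2$ and $2t\le e^{t^2}=\sqrt L$. We compare both sides with $t\sigma_{\ah}$.

With probability at least $1-Ae^{-3\chi}\ge1/2$, we have $Z_a\le L$ for all $a\ne\ah$. Condition further on any such values $(Z_a)_{a\ne\ah}$, and set $u=\mu_{\ah}+(1+t)\sigma_{\ah}$.
\begin{itemize}
\item Suppose that no action other than $\ah$ has a sample above $u$. Then $\ah$ is played whenever $Z_{\ah}>1+t$. Integrating the normal density over $[1+t,2+t]$, this has probability at least
\[
\frac{e^{-(2+t)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-4-t^2}}{\sqrt{2\pi}}\ge\frac1{140\sqrt L}\ge\frac{t}{70L}.
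\]
\item Otherwise, let $a'$ have the largest sample among the other actions. Then $\mu_{a'}+L\sigma_{a'}>u\ge\mu_{a'}+t\sigma_{\ah}$, where the second inequality uses the definition of $\ah$. So both $\sigma_{a'}$ and $\sigma_{\ah}$ are at least $t\sigma_{\ah}/L$, and almost surely one of these two actions is played.
\end{itemize}
In both cases the conditional mean of $\sigma_{k,h}$ is at least $t\sigma_{\ah}/(70L)$. Therefore
\begin{equation}\label{eq:width}
t\sigma_{\ah}\le140L\,\Ex[\sigma_{k,h}].
\end{equation}

Next, $\log(4/(4-p_1))\ge p_1/4$ gives $J+1\le4\chi/p_1+2\le L^2/p_1$. Since $\Ex Z_{\ah}=0$,
\[
\Ex\big(\max_jW_j-Z_{\ah}\big)_+=\Ex\max\{Z_{\ah},W_1,\dots,W_J\}
\le\sqrt{2\log(J+1)}\le\sqrt{8t^2+2\kappa^2}\le\sqrt{12}\,\kappa t .
\]
Thus $\Ex[m_{k,h}]\le\sqrt{12}\,\kappa t\sigma_{\ah}$. Now apply \eqref{eq:width} and $140\sqrt{12}<500$.
\end{proof}

\noindent\textbf{(d) Combining the bounds.}
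It remains to pass from conditional means to sums. Let $\calF_k$ be generated by the first $k$ episodes. Suppose that $X_k,Y_k\in[0,M]$ are adapted and $\Ex[X_k\mid\calF_{k-1}]\le\Ex[Y_k\mid\calF_{k-1}]$. By the standard Lemma~\ref{lem:compare} in Appendix~\ref{apx:prelim}, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:compare}
\sum_kX_k\le2\sum_kY_k+10M\chi .
\end{equation}
We apply this twice, without conditioning on $\calE$.

First take $X_k=V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})$, $Y_k=\sum_h\Delta_{k,h}$ and $M=H^2$. The conditional means are equal, because
\[
Y_k=V_1^*(s_{k,1})-\sum_hr_{k,h}+\sum_h\big(r_{k,h}+V^*_{h+1}(s_{k,h+1})-Q^*_h(s_{k,h},a_{k,h})\big)
\]
and the last sum has conditional mean zero by the Bellman equation.

Then take $X_k=\sum_hm_{k,h}$, $Y_k=500\kappa L\sum_h\sigma_{k,h}$ and $M=500\kappa LH\sigma(0)$. The hypotheses follow from \eqref{eq:m}, Lemma~\ref{lem:mismatch} and the tower property.

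With probability at least $1-\delta/2-2\delta^2\ge1-\delta$, the event $\calE$ and both instances of \eqref{eq:compare} hold. Together with Lemma~\ref{lem:gaps} and $H\le\sigma(0)$, they give
\[
\Reg(K)\le2e\sum_{k,h}\big((L+1)\sigma_{k,h}+m_{k,h}\big)+10H^2\chi
=O(\kappa L)\Big(\sum_{k,h}\sigma_{k,h}+H\sigma(0)\chi\Big).
\]
In terms of the final visit counts, the Cauchy--Schwarz inequality yields
\[
\sum_{k,h}\sigma_{k,h}=\sigma(0)\sum_{h,s,a}\sum_{n=1}^{N_h(s,a)}\frac1{\sqrt n}
\le2\sigma(0)\sum_{h,s,a}\sqrt{N_h(s,a)}\le2H\sigma(0)\sqrt{SAK}.
\]
Finally, $\chi\le\sqrt K$ by \eqref{eq:wlog}, and $L\sigma(0)\le8\sqrt6\,H^{3/2}\chi$. Hence
\[
\Reg(K)=O\big(\kappa LH\sigma(0)\sqrt{SAK}\big)=O\big(\kappa H^2\sqrt{SAT}\,\chi\big),
\]
and every implied constant is absolute. \qed

\section{Conclusion}

The regret bound for PSQL follows from a deterministic cancellation of target errors and one Gaussian inequality at a single state. The maximum over $J$ samples is needed only for (E2), which makes the target errors nonnegative. That property is not available for the single-sample variant PSQL$^*$ of \citet{psql}, and the present argument does not cover that variant.

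\appendix

\section{Concentration results}\label{apx:conc}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
(E1) concerns $T(A+J)\le2\delta e^{\chi}$ standard normals. Each exceeds $L$ in absolute value with probability at most $2e^{-3\chi}$. Since $e^{-\chi}\le\delta$, (E1) fails with probability at most $4\delta^3$.

For (E2), use $1-\Phi(-1)\le1-p_1\le(1-p_1/4)^4$. By the choice of $J$, it fails with probability at most $T(1-p_1/4)^{4J}\le T(\delta/(SAT))^4\le\delta^4$.

For (E3), first note that $|x_0|\le H\le\sigma(0)$. Given the history just before the outcome of the $n$th visit (the whole history if there is no such visit), $x_{n-1}$ is known, and $\xi_n$ has mean zero and lies in an interval of length $H$. We claim that
\[
\Ex\, e^{\lambda x_n}\le\exp(\lambda^2H^2\alpha_n/8)\qquad\text{for all }\lambda\in\mathbb R,\ n\ge1 .
\]
For $n=1$ this is Hoeffding's lemma, because $\alpha_1=1$ and $x_1=\xi_1$. For $n>1$, Hoeffding's lemma, \eqref{eq:x} and induction give the bound with $(1-\alpha_n)^2\alpha_{n-1}+\alpha_n^2$ in place of $\alpha_n$. This quantity is at most $\alpha_n$, since
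\[
(1-\alpha_n)\alpha_{n-1}=\frac{n-1}{H+n-1}\,\alpha_n\le\alpha_n .
\]
The claim follows. As $\alpha_n\le2H/(n+1)$, the Chernoff bound gives
\[
\Pr\big(|x_n|>\sigma(n)\big)\le2\exp\Big(-\frac{2\sigma(n)^2}{H^2\alpha_n}\Big)\le2(\delta/T)^{64}.
\]
By \eqref{eq:wlog}, there are $SAT\le T^2$ choices of $(h,s,a)$ and $1\le n\le K$. So (E3) fails with probability at most $2\delta^{64}$.

The three failure probabilities sum to at most $7\delta^3\le\delta/2$.
\end{proof}

\section{Technical Preliminaries}\label{apx:prelim}

We use three textbook facts \citep[Chapter~2]{blm}.
\begin{itemize}
\item A standard normal $Z$ satisfies $\Pr(Z>x)\le e^{-x^2/2}$ for $x\ge0$.
\item The maximum of $n$ standard normals has mean at most $\sqrt{2\log n}$.
\item (Hoeffding's lemma.) If $\xi$ has mean zero and lies in an interval of length $c$, then $\Ex\, e^{\lambda\xi}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.
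\end{itemize}
The last lemma is a standard exponential supermartingale bound in the style of \citet{freedman}.

\begin{lemma}[Comparison of sums]\label{lem:compare}
For $k=1,\dots,K$, let $X_k,Y_k\in[0,M]$ be adapted to a filtration $(\calF_k)$, with $\Ex[X_k\mid\calF_{k-1}]\le\Ex[Y_k\mid\calF_{k-1}]$. For any $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sum_{k}X_k\le2\sum_{k}Y_k+5M\log(1/\eta).
\]
\end{lemma}

\begin{proof}
Scale so that $M=1$, and put $D_k=(X_k-2Y_k)/5$. Then $|D_k|\le1$ and $25D_k^2\le X_k+4Y_k$, so
\[
e^{D_k}\le1+D_k+D_k^2\le1+\tfrac6{25}(X_k-Y_k).
\]
Hence $\Ex[e^{D_k}\mid\calF_{k-1}]\le1$, and so $\Ex\exp(\sum_kD_k)\le1$. Markov's inequality finishes the proof.
\end{proof}

\end{document}
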